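# Ego Boundaries and the Efficiency of Adversarial Estimation on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent data, an adversarial estimator with a rich discriminator is as precise as maximum likelihood. We show that this property fails for the ego-neighborhood estimator of Illichmann and Zacchia (2026). We work in their Gaussian linear-in-means benchmark, with known shock variance and a nonzero peer effect, on $d$-regular graphs, using logistic discriminators whose features span the local scores. The excess asymptotic variance is at least a constant times the squared share of links that leave an ego ball, and it has exactly this order on vertex-transitive graphs. On locally tree-like graphs of large degree, with Gaussian covariates seen only inside the ball, the variance of the estimated peer effect exceeds the information bound by a factor of order $d$. We find the leading constant, which does not depend on the radius. Without covariates, on graphs of girth at least five and growing degree, a five-feature quadratic one-hop discriminator is consistent if and only if $d=o(\sqrt n)$. Deleting one feature restores consistency.

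**JEL Classification Codes:** C13, C21, C45

**Keywords:** Networks, Adversarial Estimation, Efficiency, Composite Likelihood

## 1 Introduction

Much of the appeal of adversarial estimation comes from its efficiency. Kaji, Manresa, and Pouliot (2023) show that, with independent observations and a sufficiently rich discriminator, it matches maximum likelihood up to simulation noise. Illichmann and Zacchia (2026), henceforth IZ, take the method to a single large network. Their discriminator classifies *ego objects*, which are the data within distance $k$ of a focal node. They prove identification and consistency under bounded degree, count the use of the whole local distribution among the merits of the method, and leave the limit distribution open. One would hope to strengthen their theorem to efficiency, at least as $k$ grows.

This paper shows that the strengthening is false in IZ's own benchmark,

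$$Y=\beta WY+\gamma X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\tag{1.1}$$

and measures the shortfall. We take the graph to be $d$-regular and $\beta_0\neq0$. We study logistic discriminators that are *saturated*, meaning that their features span the scores of the ego objects. Any logistic class that contains the optimal discriminators of the ego objects is saturated.

Our first contribution ties efficiency to geometry. Let $b$ be the share of links of ego-ball members that lead out of the ball. The excess of the asymptotic variance over the information bound, multiplied by $n$, is at least a constant times $b^2$. On vertex-transitive graphs it is also at most a constant times $b^2$ (Theorem 1). The lower bound holds for arbitrary node sets in place of balls, so on an expander no choice of sets with at most half the nodes removes the loss. The proof exhibits a statistic that is uncorrelated with the full score, but whose covariance with the score of *any* node set is bounded below by a multiple of that set's edge boundary.

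Our second contribution finds the size of the loss on locally tree-like graphs, such as random regular graphs. Suppose that covariates are standard Gaussian and that the discriminator sees only those inside the ball. The variance of $\hat\beta$ then exceeds the information bound by the factor

$$\frac{\tau}{2(1+\tau)^2}\,d+O(\sqrt d),\qquad \tau:=\frac{\beta_0^2(3+\gamma_0^2)^2}{2+\gamma_0^2},\tag{1.2}$$

with an error bound that does not depend on $k$ (Theorem 2). The leading coefficient is at most $1/8$. At IZ's values $(\beta_0,\gamma_0)=(0.4,1.5)$ it is $0.12496$.

Our third contribution concerns growing degree, an extension that IZ raise in their Appendix B.1. In the model without covariates, on graphs of girth at least five, we derive the limit law of the estimator for a quadratic one-hop discriminator. The estimator is consistent exactly when $d^2/n\to0$ (Theorem 3). On incidence graphs of projective planes this discriminator class contains every optimal discriminator and gives an inconsistent estimator, while a strictly smaller class gives a consistent one.

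The closest earlier work is IZ and Kaji, Manresa, and Pouliot (2023). Our Proposition 1 adapts the latter's reduction of logistic discriminators to simulated moments. It identifies the saturated estimator with a marginal composite likelihood estimator (Lindsay 1988; Varin, Reid, and Firth 2011). Such estimators are well known to be inefficient in general, and Alegría (2024) finds numerically that larger blocks need not help. Edge effects on lattices are also classical (Guyon 1982). Our upper bound uses the fact that marginalization preserves interior potentials, as in Mizrahi, Denil, and de Freitas (2014). To our knowledge, the lower bound for arbitrary node sets, the radius-free law (1.2), and the consistency threshold are new.

Two other literatures are related. Small boundaries govern what local procedures can achieve in estimating node labels (El Alaoui and Montanari 2021) and in coordination games (Hutchcroft, Rospuskova, and Tamuz 2026). Our obstruction is different, because the full score of (1.1) is itself a sum of one-hop terms. Lee (2004) and Hayes and Levin (2024) show that large degree can slow the estimation of peer effects to the rate $\sqrt{n/d}$. The loss in (1.2) comes on top of that one.

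Section 2 defines the estimator and derives its variance. Section 3 proves the boundary bounds, and Section 4 treats tree-like graphs. Section 5 concludes. All proofs are in Appendix A.

## 2 Model and Asymptotic Variance

Section 2.1 sets up the model and the criterion. Section 2.2 lists the assumptions on the estimator, and Section 2.3 gives its limit distribution.

### 2.1 Statistical model

Let $G_n=(V_n,E_n)$ be a simple $d$-regular graph on $n$ nodes, with $d\ge2$, adjacency matrix $A$, and $W=A/d$. Outcomes follow (1.1) at $\theta_0=(\beta_0,\gamma_0)$, an interior point of a compact set $\Theta\subset(-1,1)\times\mathbb R$, with $\beta_0\ne0$. As in IZ, the shock variance is known. We consider two designs.

**(F) Fixed covariates.** $X$ is deterministic, with $\|X\|_\infty\le\bar x$ and $\|X\|^2\ge n/\bar x^2$. The datum at node $v$ is $Z_v=Y_v$.

**(R) Random covariates.** $X\sim\mathcal N(0,I_n)$ is independent of $\varepsilon$. The datum at node $v$ is $Z_v=(X_v,Y_v)$.

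Under (F), as in IZ's theory, a discriminator may depend on the whole vector $X$. Under (R), as with a message-passing network applied to an ego object, it sees only local covariates.

A *window family* $\mathcal B$ is a finite list of nonempty node sets that covers $V_n$. The leading example is the ego family $\mathcal B_k=(B_k(u))_{u\in V_n}$ of balls of radius $k\ge1$. Let $m_-$ and $m_+$ be the smallest and largest number of windows containing a node. The family is *balanced* if $m_-=m_+$. Writing $\partial B$ for the set of edges with exactly one endpoint in $B$, define the *boundary share*

$$b(\mathcal B):=\frac{\sum_B|\partial B|}{d\sum_B|B|}\in[0,1].$$

Each window has a feature vector $\varphi_B(Z_B)\in\mathbb R^q$. Let $\tilde Z^{\theta,1},\dots,\tilde Z^{\theta,r}$ be simulated at $\theta$ with the observed $X$ and with independent shocks, held fixed as $\theta$ varies. IZ take $r=1$. With $\sigma(t)=1/(1+e^{-t})$, the concentrated criterion is

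$$\hat Q(\theta):=\log4+\sup_{\lambda\in\mathbb R^q}\frac1{|\mathcal B|}\sum_B\Big\{\log\sigma\big(\lambda'\varphi_B(Z_B)\big)+\frac1r\sum_{i=1}^r\log\Big(1-\sigma\big(\lambda'\varphi_B(\tilde Z_B^{\theta,i})\big)\Big)\Big\}.$$

Up to the constant $\log 4$, this is IZ's criterion for a logistic class without clipping.

Let $s_B$ be the score of $Z_B$ at $\theta_0$. Let $S=s_{V_n}$ be the full score and $\mathcal I=\operatorname{Var}S$ the Fisher information. Put

$$U:=\sum_B\big(s_B-\mathbb E[s_B\mid X]\big),\qquad H:=\sum_B\mathbb E\,s_Bs_B',\qquad \mathcal V:=H^{-1}\operatorname{Var}(U)H^{-1}.$$

Since $s_B=\mathbb E[S\mid Z_B]$ and $\mathbb E[S\mid X]=0$, we have $\operatorname{Cov}(U,S)=H$. Therefore

$$\mathcal V-\mathcal I^{-1}=\operatorname{Var}\big(H^{-1}U-\mathcal I^{-1}S\big).\tag{2.1}$$

The *efficiency loss* is $\mathcal L(\mathcal B):=n\|\mathcal V-\mathcal I^{-1}\|$.

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, positive constants $c,C$ depend only on $\theta_0$ and $\bar x$, while $c_d,C_d$ may also depend on $d$.

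### 2.2 Assumptions

Define

$$\Omega:=\frac1{|\mathcal B|}\sum_B\mathbb E\varphi_B\varphi_B',\qquad J:=\frac1{|\mathcal B|}\sum_B\mathbb E\varphi_Bs_B'.$$

Then $\pi_B:=J'\Omega^{-1}\varphi_B$ is the pooled least-squares projection of the local scores on the features.

**(E1) Regular features.** The quantities $d,r,q,m_+$ and the window sizes are bounded in $n$. The features are $C^2$. They and their first two derivatives are bounded by a fixed polynomial in $\|Z_B\|$. The eigenvalues of $\Omega$ are bounded away from zero.

**(E2) Estimator.** $\hat\theta\to_p\theta_0$ and $\hat Q(\hat\theta)\le\inf_\Theta\hat Q+o_p(1/n)$.

We grant consistency, which is the subject of IZ's Theorem 2, and ask how precise the estimator can then be.

**(E3) Saturation.** $|\mathcal B|^{-1}\sum_B\mathbb E\|s_B-\pi_B\|^2\to0$.

This is a local counterpart of IZ's approximation condition (C7). Write $p_{\theta,B}$ for the density of $Z_B$. Condition (E3) holds exactly if the class contains the optimal discriminators $(p_{\theta_0,B}/(p_{\theta_0,B}+p_{\theta,B}))_B$ for all $\theta$ near $\theta_0$, as one sees by differentiating their logits in $\theta$.

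Under (R), with girth tending to infinity, (E3) also holds for the label-invariant quadratic polynomials on an ego ball. In that case the Neumann series for $(I-\beta W)^{-1}$ shows that the local covariance matrix and its derivatives converge to label-invariant limits.

### 2.3 Limit distribution

The first lemma bounds the local information and the effect of overlap. Part (b) is a Gaussian version of the variance drop inequality (Madiman and Barron 2007).

**Lemma 1 (Information and overlap).** *Under (F) or (R), for every window family:*

*(a) $c\,nm_-d^{-2}I_2\preceq H\preceq C\sum_B|B|\,I_2$. In particular, $cnd^{-2}I_2\preceq\mathcal I\preceq CnI_2$.*

*(b) For square-integrable functions $f_B$, $\operatorname{Var}\sum_Bf_B(Z_B)\le Cm_+\sum_B\operatorname{Var}f_B(Z_B)$.*

*Proof.* In Appendix A.

The second lemma is deterministic. Let $g(\theta)$ be the observed feature average minus the simulated one. Let $\hat\Omega(\theta)$ and $\hat\kappa(\theta)$ be the averages of $\varphi\varphi'$ and $\|\varphi\|^4$, with weight one half on the observed sample and one half on the simulated sample.

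**Lemma 2 (Quadratic criterion).** *Suppose that $\hat\Omega\succeq c_0I$ with $c_0>0$, and that $\hat\kappa\le\kappa_0$. Then $\hat Q\ge\frac14g'\hat\Omega^{-1}g$. There are $c_1,C_1>0$, depending only on $(c_0,\kappa_0)$, such that $\hat Q\le\frac14g'\hat\Omega^{-1}g+C_1\|g\|^4$ whenever $\|g\|\le c_1$.*

*Proof.* In Appendix A.

The discriminator thus weights moments by their variability within a single window. This is optimal for independent windows, but it ignores overlap.

**Proposition 1 (Limit distribution).** *Assume (F) or (R).*

*(a) Under (E1)–(E3),*
$$\big((1+1/r)\mathcal V\big)^{-1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_2).$$

*(b) For fixed $d$ and $r$, there are two features on $\mathcal B_1$, depending on $\theta_0$, that satisfy (E1) and for which (E2) implies the same conclusion with $\mathcal I^{-1}$ in place of $\mathcal V$.*

*Proof.* In Appendix A.

All saturated classes therefore have the same variance, and the loss $\mathcal L$ remains however many equilibria are simulated. Part (b) shows that the lower bounds below cannot extend to all unsaturated classes.

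Theorems 1 and 2 are finite-$n$ statements about $\mathcal V$, with constants free of the window size. Proposition 1 makes them statements about the estimator whenever the windows stay bounded, and in particular at each fixed radius.

## 3 Efficiency and the Ego Boundary

### 3.1 Roadmap

By (2.1), a lower bound requires a direction that is orthogonal to $S$ but not to $U$. The difficulty is that $U$ sums many overlapping marginal scores, whose errors might cancel. We rule out cancellation by finding one direction in which all windows err with the same sign. The upper bound follows from the Markov property of the model.

### 3.2 Intermediate result

The direction is
$$T:=\varepsilon'(I-\beta_0W)\varepsilon-n.$$

**Lemma 3 (Boundary inequality).** *Under (F) or (R), $\operatorname{Cov}(S,T)=0$. There is a unit vector $a\in\mathbb R^2$ such that, for every nonempty $B\subseteq V_n$,*
$$\operatorname{Cov}(a's_B,T)\ge c\,|\partial B|/d^2.$$
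*Under (F), one may take $a=(\operatorname{sign}\beta_0,0)'$ and $c=|\beta_0|$.*

*Proof.* In Appendix A.

The inequality holds over the whole stable range $0<|\beta_0|<1$, and it places no condition on the shape of $B$.

### 3.3 Main result

**Theorem 1 (Efficiency loss).** *Assume (F) or (R), and let $G_n$ be any $d$-regular graph.*

*(a) Every window family satisfies $\mathcal L(\mathcal B)\ge c\,b(\mathcal B)^2/d^2$. Under (F), the same bound holds for the peer effect alone, that is, for $n(\mathcal V-\mathcal I^{-1})_{11}$.*

*(b) Every balanced family satisfies $\mathcal L(\mathcal B)\le C_d\,b(\mathcal B)$.*

*(c) If $G_n$ is vertex-transitive, then for every $k$,*
$$c_d\,b(\mathcal B_k)^2\le\mathcal L(\mathcal B_k)\le C_d\,b(\mathcal B_k)^2.$$

*Proof.* In Appendix A.

For fixed $d$ and balanced families, the loss therefore tends to zero if and only if the boundary share does.

**Corollary 1 (Expansion and growth).** *Assume (F) or (R), and fix $d$.*

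*(a) Suppose that $|\partial B|\ge h|B|$ whenever $|B|\le n/2$. Then $\mathcal L(\mathcal B)\ge ch^2/d^4$ for every family whose windows have at most $n/2$ nodes.*

*(b) Suppose that the graphs $G_n$ are vertex-transitive and that $|B_k(u)|\to\nu(k)$ as $n\to\infty$, for each $k$. Then $\mathcal L_k:=\limsup_n\mathcal L(\mathcal B_k)$ lies between $c_d$ and $C_d$ times $(\nu(k+1)/\nu(k)-1)^2$. Moreover,*
$$\frac1K\sum_{k=1}^K\mathcal L_k\to0\quad\Longleftrightarrow\quad\nu(k)^{1/k}\to1.$$

*Proof.* In Appendix A.

On large cycles and tori the loss has order $k^{-2}$, so enlarging the radius works. Under exponential growth, the loss stays bounded away from zero on a set of radii of positive upper density.

## 4 Application: Tree-Like Graphs

Section 4.1 computes the loss at large fixed degree. Section 4.2 lets the degree grow with $n$.

### 4.1 A loss proportional to the degree

**Theorem 2 (Radius-free variance inflation).** *Assume (R), or assume (F) with $\gamma_0=0$. Let $\tau$ be as in (1.2). There are constants $d_0$ and $C$, depending only on $\theta_0$ and $\bar x$, with the following properties.*

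*(a) Let $d\ge d_0$ and $k\ge1$. Suppose that $B_{k+2}(u)$ induces a tree for all but at most $n/d^3$ nodes $u$. Then the ego family $\mathcal B_k$ satisfies*
$$\left|\frac{\mathcal V_{11}}{(\mathcal I^{-1})_{11}}-\frac{\tau}{2(1+\tau)^2}\,d\right|\le C\sqrt d.$$

*(b) On every $d$-regular graph, every balanced family satisfies $\mathcal V_{11}/(\mathcal I^{-1})_{11}\le Cd$.*

*Proof.* In Appendix A.

The hypothesis of (a) holds when the girth exceeds $2k+5$. For fixed $d$ and $k$, it also holds for random regular graphs with probability tending to one. By (b), the resulting loss has the largest order that a balanced family can have. The expansion is for large $d$, so it is not a numerical statement about IZ's simulated graph, which is irregular with mean degree $5.5$.

The source of the loss is a miscount. The network has $d/2$ links per node, whereas a tree-shaped ball has fewer than one at any radius. The criterion therefore underweights neighbor covariances, which carry most of the information about $\beta$, relative to node variances, which carry little. The proof shows that the leading error in $\hat\beta$ is a multiple of $\|\varepsilon\|^2/n-1$.

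### 4.2 Inconsistency at degree $\sqrt n$

In Theorem 2(a), the variance $\mathcal V_{11}$ has order $d^2/n$. This suggests a breakdown at $d\asymp\sqrt n$, which we now establish for the estimator itself, without using (E1)–(E3).

Drop the covariates, so that $Y=\beta WY+\varepsilon$. Let $\Theta=[-\bar\beta,\bar\beta]$ with $0<\beta_0<\bar\beta<1$. Take $k=r=1$ and the features

$$\varphi_u(y)=\Big(1,\;\;y_u^2-1,\;\;d(Wy)_u^2-1,\;\;\sqrt d\,y_u(Wy)_u,\;\;d^{-1/2}\sum_{v\sim u}(y_v^2-1)\Big)'.\tag{4.1}$$

They span the even polynomials of degree at most two on a star that are invariant under relabeling the leaves.

**Theorem 3 (Consistency threshold).** *In this setting, let $G_n$ be $d$-regular with girth at least five, where $d\to\infty$ and $d^2/n\to\omega$. Let $\hat\beta$ minimize $\hat Q$ up to $o_p(1/d)$. Then*
$$\hat\beta\Rightarrow\operatorname*{arg\,min}_{\beta\in\Theta}\Big\{8(\beta-\beta_0)^2+\big(3\beta^2-3\beta_0^2-\zeta\big)^2\Big\},\qquad\zeta\sim\mathcal N(0,4\omega).$$
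*The minimizer is unique, and $\hat\beta$ is consistent if and only if $\omega=0$. If the last feature in (4.1) is deleted, then $\hat\beta$ is consistent for every $\omega$.*

*Proof.* In Appendix A.

**Example 1 (Projective planes).** The point–line incidence graph of a projective plane of order $d-1$ has girth six and $n=2(d^2-d+1)$ nodes. Along prime orders we therefore have $\omega=1/2$.

The graph is distance-regular, so the entries of $(I-\beta W)^{-2}$ depend only on distance. All ego objects then share one centered Gaussian law with exchangeable leaves, and (4.1) spans every log-likelihood ratio. The approximation error in IZ's condition (C7) is thus zero.

The ego law also identifies $\beta$ globally, because the covariance of neighbors, $(W(I-\beta W)^{-2})_{uu}$, is strictly increasing in $\beta$. Even so, the estimator is inconsistent. This does not contradict IZ's theorem, which requires bounded degree and uniform separation.

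## 5 Conclusions

In the Gaussian linear-in-means benchmark on regular graphs, the precision of a saturated adversarial estimator is governed by the boundary of its windows. Enlarging balanced windows recovers efficiency exactly when their boundary share vanishes. On tree-like graphs, under the designs of Theorem 2, enlarging the radius leaves the leading loss unchanged. Approximating the optimal discriminator is therefore not a sufficient design principle for network data.

The proofs use regularity of the graph, which makes $W$ symmetric. They also use the known shock variance, since $T$ is not orthogonal to the score of a scale parameter. We make no claim for irregular graphs, for an estimated shock variance, or for the iterates of a particular neural-network training scheme.

## A Mathematical proofs

**Notation and standard facts.** Unless a parameter is being varied, $(\beta,\gamma)$ stands for $\theta_0$. Put $L=I-\beta W$ and $\Gamma=L^{-1}$. The spectrum of $L$ lies in $[1-|\beta|,1+|\beta|]$, and
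$$\Gamma-I=\beta W\Gamma,\qquad\partial_\beta\Gamma=W\Gamma^2.$$
For a given set $B$, write $\Gamma_j:=(\Gamma^j)_{BB}$.

We have $Z\sim\mathcal N(\mu,\Sigma)$. Under (F), $\mu=\gamma\Gamma X$ and $\Sigma=\Gamma^2$. Under (R), $\mu=0$ and
$$\Sigma=\begin{pmatrix}I&\gamma\Gamma\\ \gamma\Gamma&(1+\gamma^2)\Gamma^2\end{pmatrix}.$$
Let a dot denote the derivative in a unit direction $a\in\mathbb R^2$. In both designs, $cI\preceq\Sigma\preceq CI$, $\|\dot\Sigma\|\le C$, and $\|\dot\mu\|_\infty\le C$. With $z=Z-\mu$ and $\Sigma_B=\operatorname{Var}Z_B$,

$$a's_B=\tfrac12\big(z_B'K_Bz_B-\operatorname{tr}K_B\Sigma_B\big)+\ell_B'z_B,\qquad K_B=\Sigma_B^{-1}\dot\Sigma_B\Sigma_B^{-1},\quad\ell_B=\Sigma_B^{-1}\dot\mu_B.\tag{A.1}$$

Note that $K_B$ is minus the derivative of $\Sigma_B^{-1}$. The full score is

$$S=\big(\varepsilon'W\Gamma(\varepsilon+\gamma X)-\operatorname{tr}W\Gamma,\;\;\varepsilon'X\big)'.\tag{A.2}$$

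For symmetric $K$ and $\tilde K$,

$$\operatorname{Cov}\big(\tfrac12z'Kz+\ell'z,\;\tfrac12z'\tilde Kz+\tilde\ell'z\big)=\tfrac12\operatorname{tr}(K\Sigma\tilde K\Sigma)+\ell'\Sigma\tilde\ell.\tag{A.3}$$

Matrices and vectors indexed by a window are padded with zeros when summed. If each row is nonzero in at most $m$ of the $M_B$, then Cauchy–Schwarz gives

$$\Big\|\sum_BM_B\Big\|_F^2\le m\sum_B\|M_B\|_F^2.\tag{A.4}$$

We also use three standard facts about a standard Gaussian vector $\xi$; see Janson (1997) for the last two.

- The Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$ holds.
- For an orthogonal projection $P$, the map $\mathbb E[\,\cdot\mid P\xi]$ acts on the $j$th Wiener chaos as $P^{\otimes j}$.
- On polynomials of bounded degree, all $L^p$ norms with $p<\infty$ are equivalent, with constants free of the dimension.

**Proof of Lemma 1.** (a) By (A.1) and (A.3), $a'Ha$ lies between constant multiples of $\sum_B(\|\dot\Sigma_B\|_F^2+\|\dot\mu_B\|^2)$. This gives the upper bound. It also gives
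$$a'Ha\ge cm_-\Big(\sum_v\|\dot\Sigma_{\{v\}}\|_F^2+\|\dot\mu\|^2\Big).$$
It remains to bound the bracket below by $cn/d^2$. For $B=\{v\}$ the $\Gamma_j$ are scalars. Since $W_{vv}=0$ and $(W^2)_{vv}=1/d$,
$$\Gamma_3-\Gamma_2=\beta\big(W(\Gamma^3-I)\big)_{vv}=\beta^2\big(W^2(\Gamma+\Gamma^2+\Gamma^3)\big)_{vv}\ge c/d.$$

Under (F), $\dot\Sigma_{\{v\}}=2a_1(\Gamma_3-\Gamma_2)/\beta$, so the first term in the bracket is at least $cna_1^2/d^2$. The second is
$$\|a_1\gamma W\Gamma^2X+a_2\Gamma X\|^2\ge cna_2^2-Cna_1^2.$$
This second term is nonnegative, so we may keep only a fraction $c'/d^2$ of it. For small $c'$ this proves the claim.

Under (R), $\Sigma_{\{v\}}$ has the entries $\gamma\Gamma_1$ and $(1+\gamma^2)\Gamma_2$. Their Jacobian in $(\beta,\gamma)$ has bounded entries and determinant
$$-\frac2\beta\Big[\gamma^2(\Gamma_1\Gamma_3-\Gamma_2^2)+\Gamma_1(\Gamma_3-\Gamma_2)\Big].$$
By Cauchy–Schwarz, $\Gamma_1\Gamma_3\ge\Gamma_2^2$. The smallest singular value of the Jacobian is therefore at least $c/d$, as required.

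The bounds on $\mathcal I$ are the case $\mathcal B=(V_n)$.

(b) Write $z=\Sigma^{1/2}\xi$. Conditioning on $Z_B$ is conditioning on $P_B\xi$, where $P_B=\Sigma^{1/2}\Sigma_B^{-1}\Sigma^{1/2}$, with $\Sigma_B^{-1}$ padded, is an orthogonal projection. We have $\sum_BP_B\preceq Cm_+I$ and $P_B^{\otimes j}\preceq P_B\otimes I^{\otimes(j-1)}$. Summing over the chaoses $j\ge1$ gives
$$\sum_B\operatorname{Var}\mathbb E[F\mid Z_B]\le Cm_+\operatorname{Var}F$$
for every square-integrable $F$. Taking $F=\sum_Bf_B$,
$$\operatorname{Var}F=\sum_B\operatorname{Cov}\big(f_B,\mathbb E[F\mid Z_B]\big)\le\Big(\sum_B\operatorname{Var}f_B\Big)^{1/2}\big(Cm_+\operatorname{Var}F\big)^{1/2}.$$
This proves (b), with a constant that depends only on the condition number of $\Sigma$. ∎

**Proof of Lemma 2.** Let $\hat{\mathbb E}$ be the equally weighted average that defines $\hat\Omega$. Since $\log\sigma(\pm t)=-\log2\pm t/2-\log\cosh(t/2)$, the criterion is the supremum of the concave function
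$$F(\lambda)=\tfrac12\lambda'g-2\hat{\mathbb E}\log\cosh(\lambda'\varphi/2).$$
The inequalities $t^2/2-t^4/12\le\log\cosh t\le t^2/2$ give
$$0\le F(\lambda)-\big(\tfrac12\lambda'g-\tfrac14\lambda'\hat\Omega\lambda\big)\le\kappa_0\|\lambda\|^4/96.$$
Taking $\lambda=\hat\Omega^{-1}g$ proves the lower bound.

If $g=0$, the supremum is zero. For small $g\ne0$, $F$ is negative on the sphere $\|\lambda\|=4\|g\|/c_0$. Since $F(0)=0$, concavity confines the supremum to the inside of that sphere, where the last display gives the upper bound. ∎

**Proof of Proposition 1.** In this proof, constants may depend on the bounds in (E1). Note that $|\mathcal B|\asymp n$. We first assume only (E1), (E2), and that the smallest singular value of $J$ is bounded away from zero.

*Step 1: sample averages.* Simulated outcomes have the form $\sum_j\beta^jW^j(\gamma X+\tilde\varepsilon)$, and each $W^j$ is stochastic. Hence the supremum over $\theta$ near $\theta_0$ of each coordinate, and of its first two $\theta$-derivatives, has uniformly bounded moments of every order.

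The vector $(\tilde Z^{\theta_0},\partial_\theta\tilde Z^{\theta_0})$ is an affine image of a standard Gaussian vector, with bounded linear part. By the Poincaré inequality and (A.4), the window averages of $\varphi$, $\varphi\varphi'$, and $\partial_\theta\varphi(\tilde Z^\theta)$ at $\theta_0$ have variance $O(1/n)$. The last of these has mean $J$, because $\partial_\theta\mathbb E_\theta\varphi_B=\mathbb E\varphi_Bs_B'$.

Uniformly over small $t$, it follows that
$$g(\theta_0+t)=g(\theta_0)-Jt+O_p\big(n^{-1/2}\|t\|+\|t\|^2\big),\qquad\hat\Omega(\theta_0+t)=\Omega+O_p\big(n^{-1/2}+\|t\|\big).$$
Also $g(\theta_0)=O_p(n^{-1/2})$ and $\hat\kappa(\theta_0+t)=O_p(1)$.

*Step 2: expansion.* Lemma 2 and (E2) give $\hat Q(\hat\theta)\le\hat Q(\theta_0)+o_p(1/n)=O_p(1/n)$. By the lower bound in Lemma 2, $g(\hat\theta)=O_p(n^{-1/2})$. Step 1 and consistency then give $\hat\theta-\theta_0=O_p(n^{-1/2})$.

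For any $t=O_p(n^{-1/2})$,
$$4\hat Q(\theta_0+t)=\big\|\Omega^{-1/2}\big(g(\theta_0)-Jt\big)\big\|^2+o_p(1/n).$$
Comparing $\hat\theta$ with the minimizer of this quadratic yields

$$\hat\theta-\theta_0=(J'\Omega^{-1}J)^{-1}J'\Omega^{-1}g(\theta_0)+o_p(n^{-1/2}).\tag{A.5}$$

*Step 3: part (a).* Under (E3),
$$|\mathcal B|\,J'\Omega^{-1}J=\sum_B\mathbb E\pi_B\pi_B'=H+o(n).$$
Lemma 1(a) therefore supplies the condition on $J$. By Lemma 1(b), $\sum_B(\pi_B-s_B)$ has variance $o(n)$, and its mean cancels between the observed and simulated samples. So (A.5) becomes
$$\hat\theta-\theta_0=H^{-1}\Big(U-\frac1r\sum_{i=1}^r\tilde U_i\Big)+o_p(n^{-1/2}),$$
where $U,\tilde U_1,\dots,\tilde U_r$ are i.i.d. and centered given $X$. The leading term has variance $(1+1/r)\mathcal V$, and $\mathcal V\succeq\mathcal I^{-1}\succeq(c/n)I_2$.

After an orthogonal change of variables, each unit linear combination of the leading term has the form $\sum_i\{\alpha_i(\xi_i^2-1)+\delta_i\xi_i\}$ with $\max_i|\alpha_i|=O(1/n)$. Its standardized cumulant of order $j\ge3$ is $O(n^{-(j-2)/2})$. This proves asymptotic normality.

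*Step 4: part (b).* Put $e=y-\beta_0Wy-\gamma_0x$ and
$$\varphi_u=\big(e_u(Wy)_u-(W\Gamma)_{uu},\;\;e_ux_u\big)'.$$
By (A.2), $\sum_u\varphi_u=S$. Hence $nJ=\sum_u\mathbb E\varphi_uS'=\mathcal I$. Lemma 1 then bounds both $J$ and $\Omega$ from below. Equation (A.5) has the leading term $\mathcal I^{-1}(S-r^{-1}\sum_i\tilde S_i)$, and normality follows as in Step 3. ∎

**Proof of Lemma 3.** Terms that are odd in $\varepsilon$ are uncorrelated with $T=\varepsilon'L\varepsilon-n$. By (A.2), $\operatorname{Cov}(S_2,T)=0$ and
$$\operatorname{Cov}(S_1,T)=2\operatorname{tr}(W\Gamma L)=2\operatorname{tr}W=0.$$
This also settles the case $B=V_n$.

For other sets $B$, let $\Lambda=\operatorname{Var}(Y_B\mid X_B)$. Thus $\Lambda=\Gamma_2$ under (F), and $\Lambda=\Gamma_2+\gamma^2(\Gamma_2-\Gamma_1^2)$ under (R). The outcome block of $\Sigma_B^{-1}$ is $\Lambda^{-1}$, so the outcome block of $K_B$ is $\Lambda^{-1}\dot\Lambda\Lambda^{-1}$. We have $\operatorname{Cov}(Y,\varepsilon)=\Gamma$, $\operatorname{Cov}(X,\varepsilon)=0$, and $\Gamma L\Gamma=\Gamma$. The covariance formula for Gaussian quadratic forms therefore gives

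$$\operatorname{Cov}(a's_B,T)=\operatorname{tr}\big(\Lambda^{-1}\dot\Lambda\Lambda^{-1}\Gamma_1\big).\tag{A.6}$$

*Case 1: (F), or (R) with $\gamma_0=0$.* Take $a=(\operatorname{sign}\beta,0)'$. Then $\Lambda=\Gamma_2$ and $\dot\Lambda=2(\Gamma_3-\Gamma_2)/|\beta|$. So (A.6) equals

$$\frac2{|\beta|}\Big[\operatorname{tr}\big(\Gamma_2^{-1}\Gamma_3\Gamma_2^{-1}\Gamma_1\big)-\operatorname{tr}\big(\Gamma_2^{-1}\Gamma_1\big)\Big].\tag{A.7}$$

Since $\Gamma$ is positive definite, the block matrices
$$\begin{pmatrix}\Gamma_1&\Gamma_2\\\Gamma_2&\Gamma_3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I&\Gamma_1\\\Gamma_1&\Gamma_2\end{pmatrix}$$
are Gram matrices. Their Schur complements give $\Gamma_3\succeq\Gamma_2\Gamma_1^{-1}\Gamma_2$ and $\Gamma_2\succeq\Gamma_1^2$. The first trace in (A.7) is therefore at least $|B|$, and the second is at most $\operatorname{tr}\Gamma_1^{-1}$.

By block inversion,
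$$\Gamma_1^{-1}=L_{BB}-\beta^2W_{BB^c}(L_{B^cB^c})^{-1}W_{B^cB}.$$
Now $\operatorname{tr}L_{BB}=|B|$, $L\preceq2I$, and $\|W_{BB^c}\|_F^2=|\partial B|/d^2$. Hence
$$\operatorname{tr}\Gamma_1^{-1}\le|B|-\frac{\beta^2|\partial B|}{2d^2},$$
and (A.7) is at least $|\beta||\partial B|/d^2$.

*Case 2: (R) with $\gamma_0\ne0$.* Take $a=(0,\operatorname{sign}\gamma)'$. Then
$$\dot\Lambda=2|\gamma|(\Gamma_2-\Gamma_1^2)=2|\gamma|\,\Gamma_{BB^c}\Gamma_{B^cB}.$$
Since $\Lambda^{-1}\Gamma_1\Lambda^{-1}\succeq cI$, (A.6) is at least $c\|\Gamma_{BB^c}\|_F^2$. The identity $\Gamma L=I$ gives $\Gamma_{BB^c}=\beta\Gamma_1W_{BB^c}(L_{B^cB^c})^{-1}$. Therefore $\|\Gamma_{BB^c}\|_F^2\ge\beta^2|\partial B|/(16d^2)$. ∎

**Proof of Theorem 1.** Write $b=b(\mathcal B)$ and $\Delta=H^{-1}U-\mathcal I^{-1}S$.

*Part I: lower bound.* Let $w=\operatorname{Cov}(U,T)$. Since $T$ is independent of $X$, we have $w=\sum_B\operatorname{Cov}(s_B,T)$. Lemma 3 gives $\|w\|\ge cb\sum_B|B|/d$ and $\operatorname{Cov}(\Delta,T)=H^{-1}w$. By Lemma 1(a),
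$$\|H^{-1}w\|\ge\|w\|/\|H\|\ge cb/d.$$
Also $\operatorname{Var}T=2n(1+\beta^2/d)\le4n$. Cauchy–Schwarz gives
$$\|\operatorname{Var}\Delta\|\ge\|H^{-1}w\|^2/(4n),$$
which proves (a) by (2.1).

Under (F), the $\gamma$-scores are linear in $\varepsilon$, so $w_2=0$. Then $|(H^{-1}w)_1|=(H^{-1})_{11}|w_1|\ge\|w\|/\|H\|$, and the same argument applies to $\Delta_1$.

*Part II: upper bounds.* Let every node lie in $m$ windows. Define the *rim* $\rho(B):=\{v\in B:B_2(v)\not\subseteq B\}$. Each rim node is within distance one of the inner endpoint of a boundary edge. Hence

$$\sum_B|\rho(B)|\le(d+1)\sum_B|\partial B|=d(d+1)\,b\,nm.\tag{A.8}$$

The precision matrix $\Sigma^{-1}$ has quadratic form $\|Ly\|^2$ under (F), and $\|x\|^2+\|Ly-\gamma x\|^2$ under (R). It therefore couples only nodes at distance at most two. By block inversion, the symmetric matrix $\Sigma_B^{-1}-(\Sigma^{-1})_{BB}$ is supported on $\rho(B)\times\rho(B)$, for every $\theta$.

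Let $\Pi_B$ be the coordinate projection onto $B$. It follows that $K_B-\Pi_BK_{V_n}$ has nonzero rows only on the rim. Its operator norm is bounded, so its squared Frobenius norm is at most $C|\rho(B)|$.

Under (R) the linear terms in (A.1) vanish. Under (F),
$$\ell_B-\Pi_B\ell_{V_n}=\big(\Sigma_B^{-1}-(L^2)_{BB}\big)\dot\mu_B-(L^2)_{BB^c}\,\dot\mu_{B^c}.$$
Both terms are supported on the rim. The first is a bounded operator applied to the rim coordinates of $\dot\mu$. The second has bounded entries, because the absolute row sums of $L^2$ are at most four. The squared norm is thus again at most $C|\rho(B)|$.

Let $\bar m$ be the largest number of rims containing one node, and put $e=U/m-S$. We have $\sum_B\Pi_B=mI$, and conditional centering does not increase second moments. So (A.3), (A.4), and (A.8) give
$$\mathbb E\|e\|^2\le\frac{C\bar m}{m^2}\sum_B|\rho(B)|\le C_d\,nb\,\frac{\bar m}m.$$
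Since $H/m=\mathcal I+\operatorname{Cov}(e,S)$,
$$\Delta=(H/m)^{-1}\big(e-\operatorname{Cov}(e,S)\,\mathcal I^{-1}S\big).$$
The last factor is a regression residual of $e$, so its second moment is at most that of $e$. Lemma 1(a) now gives $\mathcal L\le C_d\,b\,\bar m/m$.

Always $\bar m\le m$, which proves (b). On a vertex-transitive graph the ego family is balanced, and all nodes lie in equally many rims. Then (A.8) gives $\bar m\le d(d+1)bm$. Together with (a), this proves (c). ∎

**Proof of Corollary 1.** In (a) we have $b\ge h/d$, and Theorem 1(a) applies.

For (b), put $x_k=\nu(k+1)/\nu(k)-1\in[0,d]$. For large $n$,
$$\nu(k+1)-\nu(k)\le|\partial B_k(u)|\le d\big(\nu(k+1)-\nu(k)\big).$$
Hence $x_k/d\le b(\mathcal B_k)\le x_k$, and Theorem 1(c) gives the first claim.

For a bounded nonnegative sequence, the averages of $x_k^2$ tend to zero if and only if the averages of $\log(1+x_k)$ do. The latter equal $K^{-1}\log(\nu(K+1)/\nu(1))$. ∎

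**Proof of Theorem 2.** For (b), Lemma 1(b) gives $\operatorname{Var}U\preceq Cm_+H$. By Lemma 1(a), $\mathcal V\preceq Cm_+H^{-1}\preceq(Cd^2/n)I_2$. In the stated designs, (A.2) gives $\mathcal I_{11}=(2+\gamma^2)\|W\Gamma\|_F^2\le Cn/d$. Since $(\mathcal I^{-1})_{11}\ge1/\mathcal I_{11}$, part (b) follows.

For (a), first note that when $\gamma_0=0$ the two designs have the same $\beta$-scores. These are even in $\varepsilon$, while the $\gamma$-scores are odd. Then $H$, $\operatorname{Var}U$, and $\mathcal I$ are diagonal, and the ratio is the same in both designs. It therefore suffices to treat (R).

*Step 1: one ball.* Call $u$ *good* if $B_{k+2}(u)$ induces a tree. Let $m$ be the size of a radius-$k$ ball in the $d$-regular tree. Every ego ball has at most $m$ nodes, with equality at good $u$. Write $O_F(x)$ for a matrix with Frobenius norm at most $Cx\sqrt m$.

Fix a good $u$, put $B=B_k(u)$, and let $E$ be the inclusion of $\mathbb R^B$ in $\mathbb R^n$. A tree of maximum degree $d$ has adjacency norm at most $2\sqrt d$, so $\|WE\|\le2/\sqrt d$. Counting walks of length two gives $\|W^2E\|_F^2\le2m/d^2$.

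The off-diagonal entries of $(W^2)_{BB}$ equal $d^{-2}$ for pairs with a common neighbor in $B$, and vanish otherwise. There are at most $\sum_{v\in B}\deg_B(v)^2\le2dm$ such ordered pairs. Consequently, for any function $F$ of $W$ with $\|F\|\le C$,

$$\begin{gathered}\|A_{BB}\|_F^2=2(m-1),\qquad(W^2)_{BB}=I/d+O_F(d^{-3/2}),\\(W^3F)_{BB}=O_F(d^{-3/2}),\qquad\|(WF)_{BB}\|\le Cd^{-1/2}.\end{gathered}\tag{A.9}$$

The third estimate follows from $(W^3F)_{BB}=(WE)'F(W^2E)$.

*Step 2: local scores.* Replace $Z_v$ by $(X_v,Y_v-\gamma_0X_v)$, which leaves all scores unchanged. The covariance matrix becomes
$$\Sigma=\begin{pmatrix}I&\gamma\Gamma-\gamma_0I\\ \gamma\Gamma-\gamma_0I&\Gamma^2+(\gamma\Gamma-\gamma_0I)^2\end{pmatrix}.$$
Put $\alpha=2\beta(3+\gamma^2)$ and
$$N_0=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad N_1=\begin{pmatrix}0&\gamma\\\gamma&2\end{pmatrix},\qquad N_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
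At $\theta_0$, both $\Sigma-I$ and $\partial_\gamma\Sigma-N_2\otimes I$ have blocks of the form $WF$. Up to blocks of the form $W^3F$,
$$\partial_\beta\Sigma=N_1\otimes W+(\alpha N_0+2\beta\gamma N_2)\otimes W^2.$$

Change parameters linearly, so that the coordinate derivatives become $\partial_1=d\,\partial_\beta-2\beta_0\gamma_0\,\partial_\gamma$ and $\partial_2=\partial_\gamma$. The first new coordinate is $(\beta-\beta_0)/d$. In Steps 2 and 3, $H$ and $U$ refer to the new coordinates. By (A.9), on a good ball,

$$\begin{aligned}(\partial_1\Sigma)_B&=N_1\otimes A_{BB}+\alpha N_0\otimes I+O_F(d^{-1/2}),\\(\partial_2\Sigma)_B&=N_2\otimes I+O_F(d^{-1/2}).\end{aligned}\tag{A.10}$$

Since $\|\Sigma_B^{-1}-I\|\le Cd^{-1/2}$, the corresponding matrices $K_B^{(1)}$ and $K_B^{(2)}$ of (A.1) have the same expansions.

On the remaining balls, of which there are at most $n/d^3$, all these matrices are $O_F(d)$. Those balls contribute $O(nm/d)$ to $H$. The three main terms in (A.10) are mutually orthogonal in the Frobenius inner product. Therefore

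$$H=nm\big[\operatorname{diag}(\eta,1)+O(d^{-1/2})\big],\qquad\eta=2(2+\gamma^2)+\tfrac12\alpha^2=2(2+\gamma^2)(1+\tau).\tag{A.11}$$

*Step 3: summing over balls.* We claim that

$$\Big\|\frac1m\sum_BK_B^{(1)}-\alpha N_0\otimes I_n\Big\|_F^2\le Cn/d.\tag{A.12}$$

There are three sources of error.

- An edge inside a good ball has an endpoint within distance $k-1$ of the center. It therefore lies in at most $2m/(d-1)$ good balls. The terms $N_1\otimes A_{BB}$ thus contribute at most $C\cdot nd/d^2$.
- Consider the remainders in (A.10), together with the matrices $K_B^{(1)}-\alpha N_0\otimes I$ on the balls that are not good. By (A.4), they contribute at most $Cm^{-1}(nm/d+nd^{-3}\cdot d^2m)$.
- Node $v$ lies in $|B_k(v)|\le m$ balls, with equality when $v$ is good. Uneven coverage thus contributes at most $Cn/d^3$.

This proves (A.12).

The quadratic form of $N_0\otimes I_n$ is $\|Y-\gamma_0X\|^2$, and $Y-\gamma_0X=\varepsilon+\beta W\Gamma(\varepsilon+\gamma X)$. Since $\|W\|_F^2=n/d$, this form differs from $\|\varepsilon\|^2$ by a term of variance $O(n/d)$. After conditional centering,
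$$U_1/m=\tfrac12\alpha\big(\|\varepsilon\|^2-n\big)+\text{a term of variance }O(n/d).$$
Hence $\operatorname{Var}U_1=nm^2[\alpha^2/2+O(d^{-1/2})]$. Lemma 1(b) and (A.11) give $\operatorname{Var}U_2\le Cnm^2$.

For large $d$ we may invert (A.11). Returning to the parameter $\beta$ and using $\alpha^2/2=2(2+\gamma^2)\tau$,
$$\mathcal V_{11}=\frac{d^2}n\Big[\frac{\alpha^2}{2\eta^2}+O(d^{-1/2})\Big]=\frac{d^2}n\Big[\frac{\tau}{2(2+\gamma^2)(1+\tau)^2}+O(d^{-1/2})\Big].$$

*Step 4: the information bound.* By (A.2),
$$\mathcal I_{11}=(2+\gamma^2)\|W\Gamma\|_F^2,\qquad\mathcal I_{12}=\gamma\operatorname{tr}W\Gamma=O(n/d),\qquad\mathcal I_{22}=n.$$
We have $W\Gamma=W+\beta W^2\Gamma$ and $\|W^2\|_F^2\le2n/d^2+n/d^3$. It follows that
$$(\mathcal I^{-1})_{11}=\frac{d}{(2+\gamma^2)n}\big[1+O(d^{-1/2})\big].$$
Dividing proves (a). No constant in the argument depends on $k$. ∎

**Proof of Theorem 3.** In this proof $\beta$ ranges over $\Theta$, and constants depend on $\bar\beta$. Write $y=\Gamma\varepsilon$ for a generic sample at $\beta$, and recall that $\Gamma^2=\sum_{j\ge0}(j+1)\beta^jW^j$.

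Girth at least five implies $n>d^2$, and also $(W^2)_{vw}\le d^{-2}$ for $v\ne w$. Averaging over neighbors gives $(W^j)_{vw}\le2d^{-2}$ for all $v,w$ and all $j\ge3$.

*Step 1: the weighting matrix.* On a star $B$, the matrix $\Gamma_2-I$ has $O(d)$ entries of size $O(1/d)$, and its other entries are $O(d^{-2})$. Thus $\|\Gamma_2-I\|_F\to0$, uniformly in $u$ and $\beta$.

Each nonconstant feature has the form $y_B'Fy_B-\operatorname{tr}F$ with $\|F\|_F\le1$. Writing $y_B=\Gamma_2^{1/2}\xi$ shows that it is within $o(1)$, in $L^2$, of the same feature of a standard Gaussian vector $\xi$. The features therefore have bounded moments of all orders, and uniformly
$$\mathbb E\varphi_u\varphi_u'\to\Omega_\infty:=\operatorname{diag}(1,2,2,1,2).$$
The proof of Lemma 1(b) applies at each $\beta\in\Theta$. It shows that the entries of $n^{-1}\sum_u\varphi_u\varphi_u'$ have variance $O(d/n)\to0$.

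The Gaussian variables $y_v$, $\sqrt d(Wy)_v$, $\sqrt d\,\partial_\beta y_v$, and $\sqrt d\,\partial_\beta(Wy)_v$ have bounded variances, because $(W^2)_{vv}=1/d$. So $\partial_\beta\varphi_u$ has bounded moments of all orders. The $\beta$-derivatives of $\hat\Omega$ and $\hat\kappa$ then have $L^2(\Theta)$ norms of order $O_p(1)$, which gives stochastic equicontinuity. We conclude that
$$\sup_\beta\|\hat\Omega(\beta)-\Omega_\infty\|\to_p0,\qquad\sup_\beta\hat\kappa(\beta)=O_p(1).$$

*Step 2: the moments.* Let $M_j=\varepsilon'W^j\varepsilon/n$. Its mean is $\operatorname{tr}W^j/n$ and its variance is $2\|W^j\|_F^2/n^2$. The entry bounds above and $n>d^2$ give, in $L^2$,
$$M_1=O(d^{-3/2}),\qquad M_2=1/d+O(d^{-2}),\qquad M_j=O(d^{-2})\ \text{ uniformly in }j\ge3.$$
Summing the series for $\Gamma^2$, we obtain, uniformly on $\Theta$,
$$\frac{\|y\|^2}n=M_0+\frac{3\beta^2}d+O_p(d^{-3/2}),\qquad\frac{y'Wy}n=\frac{2\beta}d+O_p(d^{-3/2}),\qquad\frac{\|Wy\|^2}n=\frac1d+O_p(d^{-2}).$$

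By regularity, the last feature in (4.1) has sample average $\sqrt d\,(\|y\|^2/n-1)$. Put $\zeta_n=d(\|\varepsilon\|^2-\|\tilde\varepsilon\|^2)/n$, so that $\zeta_n\Rightarrow\mathcal N(0,4\omega)$. Uniformly on $\Theta$,
$$\sqrt d\,g(\beta)=\big(0,\;0,\;0,\;2(\beta_0-\beta),\;3\beta_0^2-3\beta^2+\zeta_n\big)'+o_p(1).$$

*Step 3: the limit problem.* Lemma 2 now gives, uniformly on $\Theta$,
$$8d\,\hat Q(\beta)=\psi(\beta,\zeta_n)+o_p(1),\qquad\psi(\beta,\zeta):=8(\beta-\beta_0)^2+(3\beta^2-3\beta_0^2-\zeta)^2.$$
Since $\beta_0>0$, we have $\psi(-\beta,\zeta)>\psi(\beta,\zeta)$ for $\beta>0$. On $[0,\bar\beta]$, $\psi$ is a strictly convex function of $\beta^2$. The minimizer is therefore unique. The argmin map on continuous functions over a compact interval is continuous at functions with a unique minimizer, and this remains true for approximate minimizers. This gives the stated limit.

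Finally, $\partial_\beta\psi(\beta_0,\zeta)=-12\beta_0\zeta$, and $\beta_0$ is interior. The minimizer thus equals $\beta_0$ if and only if $\zeta=0$. This event has probability one when $\omega=0$ and probability zero otherwise.

If the last feature is deleted, the same argument gives the limit criterion $8(\beta-\beta_0)^2$, and hence consistency. ∎
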